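# A Short Proof of the Integral Equation for Random Coefficients in Structural Economic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoderlein, Nesheim and Simoni (2012) base the identification of random coefficients on an integral equation that links their density to the density of the observables. We prove this equation without a change of variables formula, an inverse or implicit function theorem, or the chain rule. The argument evaluates the structural function at a corner of the rectangle spanned by two solutions, and then uses the fact that an $L$-Lipschitz map multiplies length by at most $L$. We keep the original density and conditional independence assumptions. We require that, almost surely, the structural function has nonzero partial derivatives in the outcome and in the nuisance variable at the realized solution. This is how the original smoothness assumption is used, and an example shows that its literal wording is insufficient. With undefined terms of the kernel counted as zero, our condition is also necessary.

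**Keywords:** Structural Models, Random Coefficients, Nonparametric Identification, Integral Equations, Area Formula.

## 1 Introduction

**Motivation.** Suppose that a scalar outcome $C$ solves a known structural equation

$$\Psi(C,W,Z,\theta,\varepsilon)=0. \tag{1.1}$$

Here $W$ and $Z$ are observed, $\theta$ is a vector of random parameters, and $\varepsilon$ is a scalar nuisance variable. The main identification theorem of Hoderlein, Nesheim and Simoni (2012, Theorem 1), henceforth HNS, concerns the case in which $\theta$ and $\varepsilon$ have conditional densities, $Z\perp\theta\mid W$, and $\Psi$ satisfies a differentiability condition. It states that

$$f_{C|WZ}=Tf_{\theta|W}. \tag{1.2}$$

The kernel of the integral operator $T$ is the sum of $f_{\varepsilon|WZ\theta}\,|\partial_c\Psi/\partial_\varepsilon\Psi|$ over the values of $\varepsilon$ that produce the outcome. Their identified set and their estimators are built on this equation.

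This paper derives (1.2) from one observation. Fix $(W,Z,\theta)$ and take two nearby solutions $(c,e)$ and $(c',e')$ of (1.1). The corner $(c',e)$ is reached from the first solution by moving only the outcome, and from the second by moving only the nuisance variable. Hence

$$|\partial_c\Psi|\,|c-c'|\;\approx\;|\Psi(c',e)|\;\approx\;|\partial_\varepsilon\Psi|\,|e-e'|. \tag{1.3}$$

The ratio in the kernel is therefore the rate at which length in $c$ converts into length in $\varepsilon$. The proof makes (1.3) accurate up to a factor close to one on countably many sets, and adds up.

**Contributions relative to the Literature.** The proof in HNS (Appendix A.1) splits the solution function into one-to-one branches and takes the branches and their inverses to be differentiable. It applies the change of variables formula to each branch, computes the Jacobian by the chain rule and the rule for differentiating an inverse, and integrates out $\theta$. Negro (2021, Corollary 4.3) obtains the change of variables step for locally Lipschitz maps from the area formula. Hajłasz (1993) gives a version for maps that only have approximate partial derivatives almost everywhere. These routes are brief once the relevant formula is quoted, but that formula carries most of the difficulty. They also start from a solution function known to be differentiable in some sense, so the passage to the derivatives of $\Psi$ is a further step.

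In our proof, (1.3) replaces all of these steps except the final integration over $\theta$. We never differentiate the solution function or an inverse of it. For this reason we need no continuity or total differentiability of $\Psi$, and no finite set of branches. Apart from routine measurability, the only tools are the Lipschitz bound on length and Tonelli's theorem.

Two ingredients are borrowed. Cutting a set into nearly linear pieces and letting the distortion tend to one is the device of the standard proof of the area formula. See Federer (1969, 3.2.2–3.2.3), Evans and Gariepy (1992, Section 3.3) and, for a recent account, Esmayli, Goldstein and Hajłasz (2026, Section 7). Moving along one coordinate at a time is familiar from the proof of Stepanov's theorem on approximate differentiability (Federer, 1969, 3.1.4). Our contribution is to apply these ideas directly to the zero set of $\Psi$, where a single comparison does the work of both the implicit differentiation and the change of variables.

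All references to HNS are to the 2012 working paper. A revised version appeared as Hoderlein, Nesheim and Simoni (2017).

**Structure of the Paper.** Section 2 gives the assumptions and two examples. Section 3 states the theorem and the lemma behind it, and Section 4 concludes. The proof is in Appendices A.1 and A.2. Appendix A.3 checks measurability, which HNS leave implicit.

## 2 The structural model

### 2.1 Definitions and assumptions

Let $C,\varepsilon\in\mathbb R$, $W\in\mathbb R^k$, $Z\in\mathbb R^l$ and $\theta\in\Theta\subset\mathbb R^d$. We write $X=(W,Z,\theta)$, with realization $x=(w,z,\theta)$, and we write $e$ for a realization of $\varepsilon$. Densities are finite Borel functions of all their arguments and are taken with respect to Lebesgue measure, which we denote by $\lambda$. The assumptions are numbered as in HNS.

**Assumption 1.** *There are real-valued Borel functions $\Psi$ and $\varphi$ such that $\Psi(C,X,\varepsilon)=0$ and $C=\varphi(X,\varepsilon)$ almost surely.*

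Call $(x,e)$ *regular* if, at the point $(\varphi(x,e),x,e)$, the function $\Psi$ vanishes and the partial derivatives $\partial_c\Psi$ and $\partial_\varepsilon\Psi$ exist, are finite and are nonzero. Let $\mathcal R$ be the set of regular points. Define

$$J(x,e)=\left|\frac{\partial_c\Psi(\varphi(x,e),x,e)}{\partial_\varepsilon\Psi(\varphi(x,e),x,e)}\right|\quad\text{on }\mathcal R,\qquad J(x,e)=0\quad\text{off }\mathcal R.$$

**Assumption 2.** *$(X,\varepsilon)$ is almost surely regular.*

**Assumption 3.** *Given $X$, the variable $\varepsilon$ has a density $f_{\varepsilon|WZ\theta}(e;x)$.*

**Assumption 4.** *Given $W$, the vector $\theta$ has a density $f_{\theta|W}(\theta;w)$.*

**Assumption 5.** *$Z\perp\theta\mid W$.*

Assumptions 1 and 3–5 are implied by their counterparts in HNS. We do not use their uniqueness of the solution, their bounds on the densities, their support condition, or their parametric form for $f_{\varepsilon|WZ\theta}$.

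**Remark 1** (The smoothness assumption). HNS require the two partial derivatives to exist and be nonzero outside a Lebesgue null set of values of $(c,x,e)$. The graph of $\varphi$ is itself such a null set, so this wording does not restrict the derivatives at the points where the kernel and their proof evaluate them. Assumption 2 imposes the same requirement almost surely on the graph. Example 2 shows that the theorem is false under the literal wording. Theorem 1(ii) shows that our reading loses nothing: given the other assumptions, it holds whenever the conclusion does.

### 2.2 Examples

**Example 1** (Infinitely many branches). Let $Z$ and $\theta$ be scalar, and let $\Psi=c-\theta z-\sin e$. A point is regular exactly when $\cos e\neq0$, so Assumption 2 follows from Assumption 3. No finite partition makes $\varphi(x,\cdot)$ one-to-one on each piece.

**Example 2** (A singular solution function). Let $\sigma:\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $\sigma'=0$ almost everywhere (Salem, 1943). Put

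$$\Psi=\bigl(c-\theta-\sigma(e)\bigr)\exp(e).$$

Let $\theta$ and $\varepsilon$ be independent, uniform on $[0,1]$, and independent of $(W,Z)$. The unique solution $\varphi=\theta+\sigma(e)$ is one-to-one in $e$. Outside a Lebesgue null set of values of $(c,x,e)$, we have $\partial_c\Psi=\exp(e)\ne0$ and $\partial_\varepsilon\Psi=\Psi\neq0$. Thus the assumptions of HNS hold as worded. At the solution, however, $\partial_\varepsilon\Psi=-\sigma'(e)\exp(e)=0$ for almost every $e$, so $(X,\varepsilon)$ is almost surely not regular.

## 3 The integral equation for the distribution of parameters

### 3.1 The main theorem

Define

$$K(c,x)=\sum_{e:\ \varphi(x,e)=c}f_{\varepsilon|WZ\theta}(e;x)\,J(x,e),\qquad (Th)(c;w,z)=\int_\Theta K(c,w,z,\theta)\,h(\theta;w)\,d\theta, \tag{3.1}$$

for functions $h$ that are nonnegative or make the integral converge absolutely. As in HNS, let $\mathcal F_{\theta|W}$ be the set of conditional densities of $\theta$ given $W$ that are square integrable with respect to a chosen weight $\pi_\theta$.

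**Theorem 1.** *Let Assumptions 1, 3, 4 and 5 hold.*

*(i) Under Assumption 2, $C$ has a conditional density given $(W,Z)$, and for $P_{WZ}$-almost every $(w,z)$,*

$$f_{C|WZ}(c;w,z)=(Tf_{\theta|W})(c;w,z)\quad\text{for almost every }c. \tag{3.2}$$

*In particular, if $f_{\theta|W}\in\mathcal F_{\theta|W}$, as HNS maintain, then $f_{\theta|W}$ solves $f_{C|WZ}=Th$ subject to $h\in\mathcal F_{\theta|W}$.*

*(ii) Conversely, if $Tf_{\theta|W}$ is a conditional density of $C$ given $(W,Z)$, then Assumption 2 holds.*

**Remark 2** (The kernel in terms of branches). Suppose, as in HNS, that $\varphi(x,\cdot)$ is one-to-one on each set of a partition $\mathcal E_1,\dots,\mathcal E_s$ of $\mathbb R$, with inverses $\varphi_i^{-1}(x,\cdot)$. Listing the terms of (3.1) by branch gives

$$K(c,x)=\sum_{i=1}^s f_{\varepsilon|WZ\theta}\bigl(\varphi_i^{-1}(x,c);x\bigr)\left|\frac{\partial_c\Psi\bigl(c,x,\varphi_i^{-1}(x,c)\bigr)}{\partial_\varepsilon\Psi\bigl(c,x,\varphi_i^{-1}(x,c)\bigr)}\right|1_{\varphi(x,\mathcal E_i)}(c).$$

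A term counts as zero if its ratio is undefined or its point does not solve (1.1). This is the kernel in equation (3.1) of HNS, except that they also multiply by the indicator of the support of $C$ given $X=x$. That factor has no effect, as we note in Appendix A.2. Part (i) is therefore their Theorem 1.

**Example 1** (Continued). For $|c-\theta z|<1$, the kernel is

$$K(c,x)=\bigl(1-(c-\theta z)^2\bigr)^{-1/2}\sum_{e:\ \sin e=c-\theta z}f_{\varepsilon|WZ\theta}(e;x).$$

It is zero for all other $c$.

**Example 2** (Continued). The outcome has a conditional density, because $\theta$ has one and is independent of $\varepsilon$. Yet $Tf_{\theta|W}=0$ almost everywhere, by (A.5) below. The failure is not caused by our convention on undefined terms. The function $\sigma^{-1}$ also has derivative zero almost everywhere, so the Jacobian $|\partial_c\varphi^{-1}|$ in the proof of HNS vanishes for almost every $c$.

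### 3.2 An identity on the solution set

The theorem follows from a deterministic statement in the plane. Fix $x$ and drop it from the notation, so that we have $\Psi(c,e)$, $\varphi(e)$ and $J(e)$. Let $E$ be the set of regular values of $e$.

**Lemma 3.1.** *Let $\Psi:\mathbb R^2\to\mathbb R$ and $\varphi:\mathbb R\to\mathbb R$ be Borel. For every Borel function $u:\mathbb R\to[0,\infty)$,*

$$\int_E u(e)\,de=\int_{\mathbb R}\ \sum_{e\in E:\ \varphi(e)=c}u(e)J(e)\,dc. \tag{3.3}$$

Its proof uses one elementary fact about length:

> **(L)** If $D\subset\mathbb R$ is Lebesgue measurable and $g:D\to\mathbb R$ is $L$-Lipschitz, then $g(D)$ is Lebesgue measurable and $\lambda(g(D))\le L\,\lambda(D)$.

The bound holds because $g$ sends the part of $D$ in an interval of length $\ell$ into an interval of length $L\ell$. Measurability follows because $D$ is the union of a null set and countably many compact sets.

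## 4 Conclusion

The integral equation of HNS follows from comparing two expressions for the value of the structural function at one point. Under Assumptions 1 and 3–5, and with the kernel (3.1), the equation holds exactly when the realized solution is almost surely regular. Neither a decomposition into finitely many branches nor a differentiable solution function is needed.

## A Appendix: Proofs

### A.1 Proof of Lemma 3.1

Fix $t>1$. For $A,B\in[0,\infty]$, write $A\sim_t B$ if $A\le tB$ and $B\le tA$.

*Step 1: Cover.* Let $U$ be an open rectangle with rational corners and sides parallel to the axes, and let $a,b$ be positive rationals. Let $B(U,a,b)$ consist of those $e\in E$ for which, with $c=\varphi(e)$, we have $(c,e)\in U$ and

$$|\Psi(c',e)|\sim_t a\,|c'-c|\quad\text{and}\quad|\Psi(c,e')|\sim_t b\,|e'-e|\qquad\text{for all }(c',e')\in U. \tag{A.1}$$

These countably many sets cover $E$. Indeed, given $e\in E$, choose $a$ and $b$ with $a/t<|\partial_c\Psi(c,e)|<ta$ and $b/t<|\partial_\varepsilon\Psi(c,e)|<tb$. Since $\Psi(c,e)=0$, the definition of a partial derivative gives (A.1) for every small enough $U$ containing $(c,e)$.

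List the sets in a sequence, and remove from each the points of its predecessors. This partitions $E$ into measurable sets $B_1,B_2,\dots$, each contained in some $B(U,a,b)$.

*Step 2: Compare at the corner.* Fix $B_j\subset B(U,a,b)$ and put $q=a/b$. Letting $c'\to c$ and $e'\to e$ in (A.1) gives

$$J\sim_{t^2}q\quad\text{on }B_j. \tag{A.2}$$

Now take $e,e'\in B_j$, with $c=\varphi(e)$ and $c'=\varphi(e')$. The first relation in (A.1), used at $e$, and the second, used at $e'$, estimate the same number:

$$a\,|c-c'|\ \sim_t\ |\Psi(c',e)|\ \sim_t\ b\,|e-e'|. \tag{A.3}$$

So $|e-e'|\sim_{t^2}q\,|\varphi(e)-\varphi(e')|$. Thus $\varphi$ has an inverse $\eta_j:\varphi(B_j)\to B_j$. Applying (L) to $\varphi$ and to $\eta_j$ gives $\lambda(D)\sim_{t^2}q\,\lambda(\varphi(D))$ for every measurable $D\subset B_j$.

*Step 3: Add up.* The last relation extends from indicators to $u$ by linearity and monotone convergence. Together with (A.2), it yields

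$$\int_{B_j}u\,de\ \sim_{t^2}\ q\int_{\varphi(B_j)}u(\eta_j(c))\,dc\ \sim_{t^2}\ \int_{\varphi(B_j)}u(\eta_j(c))\,J(\eta_j(c))\,dc. \tag{A.4}$$

Each $e\in E$ with $\varphi(e)=c$ equals $\eta_j(c)$ for exactly one $j$. Summing the outer terms of (A.4) over $j$ therefore shows that the two sides of (3.3) are related by $\sim_{t^4}$. Let $t\downarrow1$. ∎

### A.2 Proof of Theorem 1

By Assumptions 3–5, the conditional law $P_{w,z}$ of $(\theta,\varepsilon)$ given $(W,Z)=(w,z)$ has density $f_{\varepsilon|WZ\theta}\,f_{\theta|W}$. Let $A\subset\mathbb R$ be Borel. For each $\theta$, apply Lemma 3.1 with $u(e)=1_A(\varphi(x,e))\,f_{\varepsilon|WZ\theta}(e;x)$. By Assumption 1 and Tonelli's theorem,

$$\begin{aligned}P_{w,z}\bigl(C\in A,\ (X,\varepsilon)\in\mathcal R\bigr)&=\int_\Theta\Bigl(\int_A K(c,x)\,dc\Bigr)f_{\theta|W}(\theta;w)\,d\theta\\&=\int_A(Tf_{\theta|W})(c;w,z)\,dc.\end{aligned} \tag{A.5}$$

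Under Assumption 2, for $P_{WZ}$-almost every $(w,z)$ the left side equals $P_{w,z}(C\in A)$ for all $A$. This proves (i). Taking $A=\mathbb R$ proves (ii). ∎

The same application of the lemma gives $\int_AK(c,x)\,dc\le P(C\in A\mid X=x)$. Hence $K(\cdot,x)$ vanishes almost everywhere off the support of $C$ given $X=x$. Multiplying $K$ by the indicator of that support, as HNS do, leaves (A.5) unchanged.

### A.3 Measurability

This subsection confirms that the integrals above are defined. It contains no estimates. Call a set or function on a Euclidean space *measurable* if it is measurable for the completion of every finite Borel measure. Such sets form a $\sigma$-field and are Lebesgue measurable. We use two standard facts (Bertsekas and Shreve, 1978, Sections 7.6–7.7): a coordinate projection of a Borel set is measurable, and a composition of measurable maps is measurable.

*The set $\mathcal R$ and the function $J$.* Let $p(x,e)=\lim_n n\,\Psi(\varphi(x,e)+1/n,x,e)$ where this limit exists and is finite, and let $p=0$ elsewhere. This is a Borel function. At a point where $\Psi(\varphi(x,e),x,e)=0$, the derivative $\partial_c\Psi$ exists, and then equals $p$, if and only if for every $m$ there is an $n$ such that no $r$ satisfies

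$$0<|r|<1/n\quad\text{and}\quad\bigl|\Psi(\varphi(x,e)+r,x,e)/r-p(x,e)\bigr|>1/m.$$

For fixed $m$ and $n$, the points admitting such an $r$ form a projection of a Borel set. The same argument applies to $\partial_\varepsilon\Psi$, so $\mathcal R$ and $J$ are measurable.

*The sets $B(U,a,b)$.* The values of $e$ for which (A.1) fails at some $(c',e')\in U$ form a projection of a Borel set. So $B(U,a,b)$ is measurable.

*The kernel.* Call $e$ a *root* for $(c,x)$ if $\varphi(x,e)=c$ and $\Psi(c,x,e)=0$. For Borel $G\subset\mathbb R$, the pairs $(c,x)$ having a root in $G$ form a projection of a Borel set, and so do the pairs having two distinct roots in $G$. Hence, for an interval $I$, the set $D_I$ of pairs with exactly one root in $I$ is measurable, and that root $e_I(c,x)$ is a measurable function on $D_I$. A regular root is isolated among the roots, because $\partial_\varepsilon\Psi\neq0$ there. With $I$ running over the half-open dyadic intervals of length $2^{-n}$, it follows that

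$$K(c,x)=\lim_{n\to\infty}\sum_I 1_{D_I}(c,x)\,f_{\varepsilon|WZ\theta}\bigl(e_I(c,x);x\bigr)\,J\bigl(x,e_I(c,x)\bigr).$$

So $K$ is jointly measurable.

*The support indicator.* A point $c$ lies in the support of $C$ given $X=x$ if and only if $P(C\in I\mid X=x)>0$ for every open interval $I\ni c$ with rational endpoints. This is a Borel condition on $(c,x)$.
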